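\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,float}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{The Exact Price of Adversarial Models in Unsupervised Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Public catalogs of pre-trained models allow an outcome to be predicted in a new population without labels, by combining the available models. The same openness allows a contributor to run the other models and build a submission from their outputs. We determine what such submissions cost in the scale-free heteroskedastic model underlying U-aggregation (Duan, 2025). Suppose that $k$ of $d$ models are arbitrary functions of the others, and that the honest models have unknown scales and unknown precisions, at most $\tau$ each and $\Lambda$ in total. The oracle linear aggregate has mean squared error $1/(1+\Lambda)$. We prove that, with sufficiently many subjects per model, the minimax error without labels is
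\[
\frac{1+o(1)}{1+\Lambda-k\tau}.
\]
Thus each adversarial model cancels exactly one honest model of the highest precision. The formula holds under subject-level heteroskedasticity when $\Lambda-k\tau$ diverges, and also for a fixed catalog when subjects are homoskedastic. It is attained in polynomial time. The same algorithm is within a factor two of optimal against adversaries who also know the true outcomes, and the constant one is impossible against them. We also show that the accuracy of every honest model can be estimated when $k+3$ honest models are informative, and that $k+2$ do not suffice.
\end{abstract}

\section{Introduction}

In several fields, a practitioner who needs a risk score can now download dozens of them. The PGS Catalog, for instance, lists many polygenic scores for the same trait (Lambert et al., 2021). Outcomes in the target population are often unavailable, so these models have to be evaluated and combined from their predictions alone. Spectral methods do this by assuming that the errors of different models are unrelated (Parisi et al., 2014; Dror et al., 2017), or that their dependence has a prescribed form (Jaffe et al., 2016). U-aggregation (Duan, 2025) accommodates unknown output scales, heteroskedasticity across models and subjects, and adversarial models.

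The adversarial models in that work are independent noise vectors. An open catalog admits much worse. A submission can be a duplicate, an ensemble of earlier entries, or a deliberate distortion of them, and several submissions can be coordinated. Spectral methods are vulnerable to the simplest such behavior. If the honest models have correlations $\rho_i$ with the truth, their correlation matrix has top eigenvalue at most $1+\sum_i\rho_i^2$, whereas $k$ copies of an unrelated vector create the eigenvalue $k$. A more careful adversary can imitate an honest model, or make an honest model look suspect. The question is how much accuracy can still be guaranteed.

Several lines of work are related. For binary crowdsourcing, Kleindessner and Awasthi (2018) estimate error rates consistently when almost half of the workers are arbitrary, and Ma and Olshevsky (2020) use robust rank-one matrix completion. For Gaussian sensors with known noise levels, Kosut and Tong (2009) give inner and outer bounds on the rate region under Byzantine attack. Their outer bound is an analogue of the Singleton bound, and our main lower bound uses the same idea. Mishra et al.\ (2017) treat attacks that do not use the noise of the honest sensors. In robust mean estimation, all clean samples share one distribution (Diakonikolas et al., 2016), and efficient estimators attain the optimal order of error up to the breakdown point (Chen et al., 2025). In spiked matrix models, Ding et al.\ (2023) and Ivkov and Schramm (2026) tolerate a small fraction of corrupted rows and columns. To our knowledge, the minimax risk of aggregating adversarially contaminated models of unknown scale and accuracy has not been determined, even up to a constant.

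In this paper we determine it exactly, in the regime where subjects greatly outnumber models. The method has two steps. The first estimates the accuracy of every honest model, using the Lov\'asz number of a graph of inconsistent pairs. The second solves a semidefinite program for the least favorable mixture of the explanations that remain, and reports its mean. Neither step identifies the honest models, which is impossible in general. The central result is a variance inequality (Lemma \ref{lem:var}). It shows that an adversary who creates exponentially many competing explanations can do no more damage than one who creates two. The inequality also gives the optimal constant for Byzantine-robust averaging (Corollary \ref{cor:avg}).

\section{Method}

\subsection{Notation and problem set-up}

We write $[d]=\{1,\dots,d\}$, use $\|\cdot\|$ for Euclidean and operator norms, and use $\preceq$ for the semidefinite order. Model $i\in[d]$ produces predictions $Y_i\in\R^n$ for $n$ subjects. An unknown set $H\subset[d]$ of \emph{honest} models, with $|H|\ge d-k$, satisfies
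\begin{equation}\label{model}
Y_i=c_i(a_iv+Fw_i),\qquad i\in H .
\end{equation}
The true risk vector $v$ and the noise vectors $w_i$ are independent $N(0,I/n)$. The scales $c_i>0$, the loadings $a_i\ge0$ and the matrix $F=\mathrm{diag}(f_1^{1/2},\dots,f_n^{1/2})$ are unknown. We normalize the positive numbers $f_j$ to have average one, and put $s_f^2=n^{-1}\sum_j(f_j-1)^2$. This is the model of Duan (2025) with a Gaussian risk vector, and $a_i$ is proportional to $u_i/\sigma_i$ in the notation used there. An honest model may be non-informative, with $a_i=0$.

We call $a_i^2$ the \emph{precision} of model $i$. Its correlation with the truth is $\rho_i=a_i/\sqrt{1+a_i^2}$. Let $\Lambda=\sum_{i\in H}a_i^2$, and let $\Lambda_{-k}$ be this sum without its $k$ largest terms. An oracle who knows $H$ and all parameters can form the best linear combination of the honest models,
\begin{equation}\label{oracle}
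m^\circ=\frac1{1+\Lambda}\sum_{i\in H}\frac{a_i}{c_i}Y_i,
\qquad \E\|m^\circ-v\|^2=\frac1{1+\Lambda}.
\end{equation}

The models outside $H$ are \emph{adversarial}. We distinguish two kinds of adversary.
\begin{itemize}
\item A \emph{white-box} adversary chooses their outputs as arbitrary functions of the parameters, of $(Y_i)_{i\in H}$, and of independent randomness. It can use everything in the catalog but, like the practitioner, has no outcomes for the target population.
\item An \emph{omniscient} adversary may also use $v$.
\end{itemize}
The bound $k$ is known. Our goals are to estimate $\rho_i$ for every $i\in H$, and to estimate $v$.

To see the difficulty, suppose that the adversary takes the $k$ best honest outputs and reflects them through their predictions from the other honest models. The catalog then contains two equally valid honest sets, which point to different truths. Only the models common to both can be trusted, and this suggests the error $1/(1+\Lambda_{-k})$. It is not clear that this can be attained. There may be exponentially many valid sets with no model in common. Committing to one of them gives, by the triangle inequality, only four times this error.

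\subsection{Model evaluation using the Lov\'asz number}

The sample correlation between two honest models $i$ and $j$ is close to $\rho_i\rho_j$. Hence $\rho_i$ is determined by any two other informative honest models, as in classical factor analysis (Anderson and Rubin, 1956). The task is to make sure that a proposed value agrees with two such models, without knowing which they are.

We use the Lov\'asz number $\vartheta(G)$ of a graph $G$. It is at least the size of any independent set, and at most the number of cliques in any covering of the vertices. It can be computed to any fixed accuracy in polynomial time (Lov\'asz, 1979; Gr\"otschel et al., 1981). Its use against adversarially modified graphs goes back to work on semirandom independent sets (Feige and Kilian, 2001).

\begin{algorithm}[H]
\caption{Model evaluation}\label{alg:eval}
\textbf{Input:} $Y_1,\dots,Y_d$, the bound $k$, and a tolerance $\eta$.
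\begin{enumerate}
\item Set $y_i=Y_i/\|Y_i\|$ (or $y_i=0$ if $Y_i=0$) and $\Gamma_{ij}=\langle y_i,y_j\rangle$.
\item For each $j\in[d]$ and $t\in\{1/n,2/n,\dots,1\}$, form a candidate $q\in[0,1]^d$. Set $q_j=t$, and for $i\ne j$ let $q_i$ be the point of $[0,1]$ nearest to $\Gamma_{ij}/t$.
\item Let $G_q$ be the graph on $[d]$ that joins $i\ne l$ when $|\Gamma_{il}-q_iq_l|>18\eta$. Let $G_{q,i}$ be $G_q$ with the neighbors of $i$ deleted. Say that $q$ \emph{certifies} $i$ if $\vartheta(G_{q,i})>d-k-1/2$.
\item For each $i$, set $\hat\rho_i=q_i$ for the first candidate $q$ that certifies $i$. If there is none, set $\hat\rho_i=0$.
\end{enumerate}
\textbf{Output:} $\hat\rho_1,\dots,\hat\rho_d$.
\end{algorithm}

\subsection{Aggregation using a least favorable mixture}\label{sec:agg}

We first stabilize the noise variances, and cap at $\tau$ the precision that any one model can claim. Define
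\begin{equation}\label{rescale}
\gamma(\rho)=\min\Big\{\frac1{\sqrt{1-\rho^2}},\ \frac{\sqrt\tau}{\rho}\Big\},\qquad z_i=\gamma(\hat\rho_i)\,y_i .
\end{equation}
Let $b_i\ge 0$ be such that $b_i^2$ is $\gamma(\hat\rho_i)^2\hat\rho_i^2$ rounded down to a multiple of $n^{-2}$. For an honest model, $z_i$ is approximately $b_iv$ plus noise of norm at most one. The adversarial models together claim precision at most $\kappa=k\tau$. It is convenient to represent the prior on $v$ by an extra index $0$, with $z_0=0$ and $b_0=1$. Put $T=\sum_{i=0}^db_i^2$.

For $x\in\R^{d+1}$ with $x_0=1$, define
\begin{equation}\label{Lm}
L(x)=\sum_ib_i^2x_i,\qquad m(x)=\frac1{L(x)}\sum_ib_ix_iz_i .
\end{equation}
If $x$ indicates a set of honest models, then $m(x)$ is their aggregate, and the matrix of residuals $z_i-b_im(x)$ has operator norm at most about one. Given $\sigma>0$, we therefore call $x\in\{0,1\}^{d+1}$ with $x_0=1$ an \emph{explanation} if
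\begin{equation}\label{expl}
L(x)\ge T-\kappa,\qquad L(x)>\kappa,\qquad
\sum_ix_iz_iz_i^\top\preceq\sigma^2I+L(x)\,m(x)m(x)^\top .
\end{equation}
We look for a single vector within distance $r(L(x))$ of $m(x)$ for every explanation $x$, where
\[
r(L)^2=\sigma^2\Big(\frac1{L-\kappa}-\frac1L\Big).
\]
This is a Chebyshev center problem. Such centers have been used for Byzantine agreement (Cambus and Melnyk, 2023), and their semidefinite relaxations for bounded-error estimation (Eldar et al., 2008). Our relaxation replaces a distribution over explanations by a real random vector that satisfies the constraints on average. Let $\mathcal L$ be the set of multiples of $n^{-2}$ in $[T-\kappa,T]$ that exceed $\kappa$.

\begin{algorithm}[H]
\caption{Robust aggregation}\label{alg:agg}
\textbf{Input:} $y_i$ and $\hat\rho_i$ from Algorithm \ref{alg:eval}, and the parameters $k,\tau,\sigma$.
\begin{enumerate}
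\item Compute $z_i$ and $b_i$ as above.
\item Consider real random vectors $x$ with $x_0=1$ such that, with $L=L(x)$ and $m=m(x)$,
\begin{equation}\label{relax}
\E x_i^2=\E x_i\ \text{ for all }i,\qquad L\in\mathcal L\ \text{ a.s.},\qquad
\sum_i(\E x_i)z_iz_i^\top\preceq\sigma^2I+\E[Lmm^\top].
\end{equation}
Among them, maximize $\E\|m-\E m\|^2-\E\,r(L)^2$.
\item Set $\tilde v=\E m$ at the maximizer, or $\tilde v=0$ if (\ref{relax}) is infeasible. Let $\hat v$ be the projection of $\tilde v$ onto the ball of radius $3$.
\end{enumerate}
\textbf{Output:} $\hat v$.
\end{algorithm}

Step 2 is a semidefinite program of polynomial size. It involves $x$ only through the matrices $P^\ell=\E[xx^\top1\{L=\ell\}]$ for $\ell\in\mathcal L$. Write $L(x)-\ell x_0=\langle h_\ell,x\rangle$. The possible families of such matrices are exactly those with $P^\ell\succeq0$, $P^\ell h_\ell=0$, $P^\ell_{ii}=P^\ell_{0i}$ and $\sum_\ell P^\ell_{00}=1$, provided that the first constraint in (\ref{relax}) is imposed conditionally on $L$, as we do from now on. Each such family is realized by a mixture of Gaussian vectors. The feasible set is compact and convex, the matrix constraint is linear, and the objective is concave. As usual, we do not track the numerical precision of semidefinite programs. The output $\hat v$ is a linear combination of the $Y_i$ with nonnegative weights.

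\section{Theoretical Properties}

All proofs are in the Supplement.

\subsection{Consistency of the evaluation algorithm}

Fix a constant $K\ge2$. Throughout, $c$ and $C$ denote positive constants that depend only on $K$, and $n$ is larger than such a constant. We assume

\smallskip
\noindent(A1) $d\le n$ and $\max_jf_j\le K$.

\smallskip
\noindent(A2) At least $k+3$ honest models have $a_i^2\ge1/K$.

\smallskip
\noindent The other honest models may be arbitrarily weak. We run the algorithms with
\[
\eta=C_0\sqrt{\frac{\log n}n},\qquad \delta=\sqrt d\,\eta,\qquad\sigma=1+C_1\delta,
\]
where $C_0$ and $C_1$ are sufficiently large constants depending only on $K$.

\begin{thm}\label{thm:eval}
Under (A1) and (A2), with probability at least $1-n^{-3}$, simultaneously for all values of the adversarial outputs,
\[
\max_{i\in H}|\hat\rho_i-\rho_i|\le C\sqrt{\frac{\log n}n}.
\]
\end{thm}

An adversary can thus neither discredit nor promote an honest model, and the rate does not deteriorate with $k$. Theorem \ref{thm:lower}(iii) shows that $k+3$ cannot be replaced by $k+2$.

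\subsection{Risk of the aggregation algorithm}

The guarantee for Algorithm \ref{alg:agg} starts from a deterministic statement, which holds for all inputs and all $n$ and $d$.

\begin{prop}\label{prop:det}
Every explanation $x$ satisfies $\|\tilde v-m(x)\|\le r(L(x))$.
\end{prop}

Regarding the cap, we assume

\smallskip
\noindent(A3) $1/K\le\tau\le K$.

\smallskip
\noindent Define
\begin{equation}\label{Deps}
\Lambda_\tau=\sum_{i\in H}\min(a_i^2,\tau),\qquad D=1+\Lambda_\tau-k\tau,\qquad
\varepsilon=\delta\Big(1+\frac{\sqrt{1+\Lambda_\tau}}D\Big).
\end{equation}

\begin{thm}\label{thm:upper}
Suppose that (A1)--(A3) hold, $D>0$ and $\varepsilon\le c$. With probability at least $1-n^{-3}$, statements (i) and (ii) hold simultaneously for all values of the adversarial outputs. Both bounds also hold in expectation.
\begin{enumerate}
\item[(i)] $\|\hat v-v\|^2\le(2+C\varepsilon)/D$.
\item[(ii)] If $\max_{i\in H}a_i^2\le\tau$, then
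\[
\|\hat v-m^\circ\|^2\le\frac{1+C\varepsilon}{1+\Lambda-k\tau}-\frac1{1+\Lambda}.
\]
\end{enumerate}
Moreover,
\begin{enumerate}
\item[(iii)] if $\max_{i\in H}a_i^2\le\tau$, then against every white-box adversary
\[
\E\|\hat v-v\|^2\le\frac{1+C\varepsilon+Cs_f/\sqrt{1+\Lambda}}{1+\Lambda-k\tau}.
\]
\end{enumerate}
\end{thm}

We make three remarks. First, part (i) allows any profile of precisions. If $\tau$ is the $(k+1)$-th largest honest precision, then $D=1+\Lambda_{-k}$.

Second, the algorithm does not use $\Lambda$, and the high-probability event does not depend on $\tau$. The cap can therefore be chosen from the data. Suppose, for example, that the $k+1$ best honest models share a precision $\tau_0\in[1/K,K]$. By Theorem \ref{thm:eval}, the $(k+1)$-th largest of the numbers $\hat\rho_i^2/(1-\hat\rho_i^2)$ is within $C\eta$ of $\tau_0$. Adding $C\eta$ gives a valid cap and changes $D$ by only $O(k\eta)=O(\varepsilon D)$.

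Third, Theorem \ref{thm:eval} and the high-probability bounds (i) and (ii) use only the near-orthonormality (\ref{event}) of $v$ and the honest errors. They hold for any non-Gaussian or deterministic data with that property.

\subsection{Lower bounds and the minimax risk}

\begin{thm}\label{thm:lower}
Let $d\ge2k+2$.
\begin{enumerate}
\item[(i)] Fix $F$ and any $d-k$ precisions. For every estimator $\hat v$, even one that knows these quantities, there are an honest set with these precisions and a white-box adversary such that
\[
\E\|\hat v-v\|^2\ge\frac1n\sum_{j=1}^n\frac{f_j}{f_j+\Lambda_{-k}}
\ge\frac1{1+\Lambda_{-k}}\Big(1-\frac{s_f^2}{1+\Lambda_{-k}}\Big).
\]
\item[(ii)] Let $F=I$ and $k\ge1$, and let all $d-k$ honest precisions equal $\tau$. For every estimator there are an honest set and an omniscient adversary such that
\[
\E\|\hat v-v\|^2\ge\big(1+\sqrt{k/d}\big)^2\frac{\Lambda}{(1+\Lambda)^2}.
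\]
\item[(iii)] There are two configurations with white-box adversaries, each having $k+2$ honest models of precision at least $1/8$, that generate the same distribution of the data. Model $1$ is honest in both, with $\rho_1=1/2$ in one and $\rho_1=3/4$ in the other.
\end{enumerate}
\end{thm}

We can now state the main result. For given $F$, $\tau$ and $\Lambda_0$, let
\[
\mathcal R=\inf_{\hat v}\ \sup\ \E\|\hat v-v\|^2 .
\]
The infimum is over all estimators. The supremum is over all white-box adversaries and all honest sets, scales and loadings that satisfy (A2), $\max_{i\in H}a_i^2\le\tau$ and $\Lambda\ge\Lambda_0$.

\begin{thm}\label{thm:main}
Let $n\to\infty$, where $d,k,\tau,\Lambda_0$ and $F$ may depend on $n$. Suppose that (A1) and (A3) hold and that $(k+3)\tau\le\Lambda_0\le(d-k)\tau$. Put $D_0=1+\Lambda_0-k\tau$, and assume
\begin{equation}\label{regime}
\frac{d\log n}n\Big(1+\frac{\Lambda_0}{D_0^2}\Big)\to0,\qquad\frac{s_f^2}{D_0}\to0 .
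\end{equation}
Then
\[
\mathcal R=\frac{1+o(1)}{1+\Lambda_0-k\tau}.
\]
This risk is attained by Algorithms \ref{alg:eval} and \ref{alg:agg}, which use neither $\Lambda_0$ nor $F$.
\end{thm}

If $k\tau/\Lambda_0$ stays below a constant less than one, the first condition in (\ref{regime}) is simply $n\gg d\log n$. If $n\gg d^2\log n$, it holds over the whole range of $k$. The second condition holds for homoskedastic subjects, and for any heteroskedasticity allowed by (A1) when $D_0\to\infty$.

For a concrete case, take $s$ informative models of precision $\tau$, together with any number of honest noise models and $k$ adversarial ones. When $k\le s-3$, the catalog is worth exactly $s-k$ informative models with known parameters. When $k\ge s$, Theorem \ref{thm:lower}(i) shows that no estimator improves on $\hat v=0$.

For a general profile of precisions, and for either kind of adversary, Theorems \ref{thm:upper}(i) and \ref{thm:lower}(i) place the minimax risk asymptotically between $1/(1+\Lambda_{-k})$ and $2/(1+\Lambda_{-k})$, under the corresponding conditions. Knowledge of $v$ does help the adversary. With $k=d/6$ and $d\to\infty$, the bound in Theorem \ref{thm:lower}(ii) exceeds $1.58/(1+\Lambda-k\tau)$.

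Finally, the equal-weight case of our argument is of separate interest.

\begin{cor}\label{cor:avg}
Let $k<d/2$. Given any $z_1,\dots,z_d\in\R^n$, a semidefinite program computes a vector $\tilde v$ such that every $S\subset[d]$ of size $d-k$, with mean $\bar z_S$, satisfies
\[
\|\tilde v-\bar z_S\|^2\le\frac k{d-2k}\,\Big\|\frac1{d-k}\sum_{i\in S}(z_i-\bar z_S)(z_i-\bar z_S)^\top\Big\| .
\]
\end{cor}

The coefficient $k/(d-2k)$ equals the lower bound of Allouah et al.\ (2023), who attain it up to a constant factor for the weaker guarantee with the trace in place of the operator norm.

\section{Discussion}

In an open catalog, each model built adversarially from the others can cancel one honest model of the highest precision, and no coordination among such models cancels more. In particular, under the conditions of Theorem \ref{thm:main}, the label-free aggregate asymptotically outperforms every rescaled individual honest model.

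The results have limits. They require many more subjects than models, and $k+3$ honest models of non-negligible accuracy. They do not cover the proportional weak-signal regime $d\asymp n$, $a_i^2\asymp1/d$ in which Duan (2025) analyzes message passing. For omniscient adversaries, and for a fixed profile whose largest precisions are unequal, we determine the risk only within a factor two. Our algorithms run in polynomial time, but they use fine grids, and we have not evaluated them numerically. A faster implementation would be needed for routine use on a large catalog.

\appendix
\renewcommand{\thesection}{S}
\section{Supplement: Proofs}

\subsection{A high-probability event}

Put $e_i=Fw_i$, and let $M$ be the Gram matrix of $v$ and $(e_i)_{i\in H}$. Since the $f_j$ average to one, $\E M=I$. For fixed unit vectors $\theta$ and $\theta'$, the quantity $\theta^\top M\theta'$ is an average of $n$ independent variables with sub-exponential norm at most $C$. Apply Bernstein's inequality, with a union bound over the entries of $M$ and over a $1/4$-net of the unit sphere of size at most $9^{d+1}$. For $C_0$ large, the event
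\begin{equation}\label{event}
\mathcal E=\Big\{\max_{i,j}|M_{ij}-I_{ij}|\le\eta,\quad\|M-I\|\le\delta\Big\}
\end{equation}
has probability at least $1-n^{-3}$. It does not involve the adversarial outputs.

For $i\in H$ we have $y_i=\bar y_i/\|\bar y_i\|$, where $\bar y_i=\rho_iv+\sqrt{1-\rho_i^2}\,e_i$. The two coefficients sum to at most $\sqrt2$. On $\mathcal E$, therefore, $|\|\bar y_i\|^2-1|\le2\eta$, and $|\langle\bar y_i,\bar y_j\rangle-\rho_i\rho_j|\le2\eta$ for $i\ne j$. Hence
\begin{equation}\label{corr}
|\Gamma_{ij}-\rho_i\rho_j|\le\frac{4\eta}{1-2\eta}\le5\eta\qquad\text{for distinct }i,j\in H .
\end{equation}

\subsection{Proof of Theorem \ref{thm:eval}}

We work on $\mathcal E$. Call an honest model \emph{strong} if $a_i^2\ge1/K$. A strong model has $\rho_i\ge1/K$.

\emph{Every honest model is certified.} Let $j$ be the honest model with the largest $\rho_j$. Let $t$ be a grid point in $[\rho_j,\rho_j+1/n]$, and let $q$ be the corresponding candidate. By (\ref{corr}) and $1/n\le\eta$, we have $|q_i-\rho_i|\le6\eta/t$ for all $i\in H$. Since $\rho_i\le t$ on $H$ and $t\ge1/K$,
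\[
|q_iq_l-\rho_i\rho_l|\le12\eta+36K^2\eta^2\le13\eta\qquad(i,l\in H).
\]
By (\ref{corr}), $H$ is an independent set of $G_q$. It is thus an independent set of $G_{q,i}$ for every $i\in H$. Hence $\vartheta(G_{q,i})\ge d-k$, and $q$ certifies $i$.

\emph{Every certified value is accurate.} Suppose that a candidate $q$ certifies $i\in H$. By (A2), there is a set $J$ of $k+2$ strong models different from $i$. Suppose that the members of $J$ which survive in $G_{q,i}$ were pairwise adjacent. Then $G_{q,i}$ would be covered by at most one clique and $d-k-2$ single vertices. This would give $\vartheta(G_{q,i})\le d-k-1$, a contradiction.

Hence there are distinct $j,l\in J$ such that no two of $i,j,l$ are adjacent in $G_q$. By (\ref{corr}), each of $q_iq_j$, $q_iq_l$ and $q_jq_l$ is within $23\eta$ of the corresponding product of true correlations. In particular $q_jq_l>0$, and
\[
q_i^2=\frac{q_iq_j}{\rho_j}\cdot\frac{q_iq_l}{\rho_l}\cdot\frac{\rho_j\rho_l}{q_jq_l}.
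\]
The first two factors are nonnegative and within $23K\eta$ of $\rho_i$, and so is their geometric mean. The last factor is $1+O(K^2\eta)$. Therefore $|q_i-\rho_i|\le C\eta$. \qed

\subsection{The variance inequality}

\begin{lem}\label{lem:var}
Let $z_i\in\R^n$ and $b_i\ge0$ be indexed by a finite set, and let $T=\sum_ib_i^2$ and $\kappa\ge0$. Let $x$ be a real random vector with $\E x_i^2=\E x_i=p_i$, and define $L$ and $m$ by (\ref{Lm}). Suppose that $T-\kappa\le L\le T$ and $L>\kappa$ almost surely, and that
\[
\sum_ip_iz_iz_i^\top\preceq\sigma^2I+\E[Lmm^\top].
\]
Then
\[
\E\|m-\E m\|^2\le\sigma^2\,\E\Big[\frac1{L-\kappa}-\frac1L\Big].
\]
\end{lem}

\begin{proof}
We have $\mathrm{Var}(x_i)=p_i(1-p_i)$, so $p_i\in[0,1]$. Put
\[
\bar L=\E L,\qquad \ell=T-\kappa,\qquad\beta=\sum_ib_i^2(1-p_i)=T-\bar L\in[0,\kappa].
\]
Then $\ell-\beta=\bar L-\kappa>0$. In particular $L\ge\ell>0$, and $m$ is square integrable. Define
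\[
\bar m=\E m,\qquad\Delta=m-\bar m,\qquad g_i=z_i-b_i\bar m,
\]
\[
\Sigma=\E[\Delta\Delta^\top],\qquad W=\E[L\Delta\Delta^\top],\qquad V=\tr\Sigma,\qquad U=\tr W .
\]
Since $\sum_ip_ib_iz_i=\E[Lm]$ and $\sum_ip_ib_i^2=\bar L$, the matrix hypothesis gives
\begin{equation}\label{centered}
\sum_ip_ig_ig_i^\top
=\sum_ip_iz_iz_i^\top-\E[Lm]\bar m^\top-\bar m\,\E[Lm]^\top+\bar L\,\bar m\bar m^\top
\preceq\sigma^2I+W .
\end{equation}

Next, $L\Delta=\sum_ib_ix_ig_i$ and $\E\Delta=0$. Therefore
\[
U=\sum_ib_i\,\mathrm{Cov}\big(x_i,\langle g_i,\Delta\rangle\big)
\le\sum_ib_i\sqrt{1-p_i}\,\sqrt{p_i\,g_i^\top\Sigma g_i}.
\]
By the Cauchy--Schwarz inequality, (\ref{centered}), and $\tr(\Sigma W)\le\tr\Sigma\,\tr W$,
\[
U^2\le\beta\,\tr\big(\Sigma(\sigma^2I+W)\big)\le\beta V(\sigma^2+U).
\]
Also $V\le U/\ell$, because $L\ge\ell$. If $U=0$, there is nothing to prove. Otherwise these two inequalities give $\ell U\le\beta(\sigma^2+U)$. Hence
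\[
V\le\frac U\ell\le\frac{\sigma^2\beta}{\ell(\ell-\beta)}=\frac\beta\ell\cdot\frac{\sigma^2}{\bar L-\kappa}.
\]
Since $\bar L=\ell+\kappa-\beta$, we have $\kappa\ell-\beta\bar L=(\kappa-\beta)(\ell-\beta)\ge0$, that is, $\beta/\ell\le\kappa/\bar L$. Thus
\[
V\le\frac{\sigma^2\kappa}{\bar L(\bar L-\kappa)}\le\sigma^2\,\E\frac{\kappa}{L(L-\kappa)},
\]
where the last step is Jensen's inequality for the convex function $t\mapsto1/(t(t-\kappa))$ on $(\kappa,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:det}]
To each feasible random vector associate
\[
\mu=\E m,\qquad\nu=\E[\|m\|^2-r(L)^2].
\]
These pairs form a compact convex set, and the objective is $\nu-\|\mu\|^2$. Let $(\tilde v,\tilde\nu)$ be the maximizer. Lemma \ref{lem:var} gives $\tilde\nu-\|\tilde v\|^2\le0$. The first-order condition for a maximum says that every feasible pair satisfies $\nu-\tilde\nu-2\langle\tilde v,\mu-\tilde v\rangle\le0$. Hence
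\[
\|\tilde v\|^2-2\langle\tilde v,\mu\rangle+\nu\le\tilde\nu-\|\tilde v\|^2\le0 .
\]
An explanation $x$, viewed as a constant random vector, is feasible. For it, the left side equals $\|\tilde v-m(x)\|^2-r(L(x))^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:avg}]
Omit the index $0$ from (\ref{Lm}), and take $b_i=1$, $\kappa=k$ and $\mathcal L=\{d-k\}$. Treat $\sigma^2\in[0,\sum_i\|z_i\|^2]$ as one more optimization variable. Both (\ref{relax}) and $r(L)^2$ are linear in $\sigma^2$, so the preceding proof applies unchanged. The indicator of $S$ is feasible with $\sigma^2=\|\sum_{i\in S}(z_i-\bar z_S)(z_i-\bar z_S)^\top\|$. It remains to note that $r(d-k)^2=\sigma^2k/((d-k)(d-2k))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We first work on $\mathcal E$. Note that $\delta\le\varepsilon\le c$. Both $v$ and $m^\circ$ then have norm at most $3$, so it suffices to bound their distances to $\tilde v$.

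\emph{The honest set is an explanation.} By (A3), the function $\gamma$ is bounded and Lipschitz on $[0,1]$, with constants depending only on $K$. Moreover, $\gamma(\rho_i)\rho_i=\min(a_i,\sqrt\tau)$ and $\gamma(\rho_i)\sqrt{1-\rho_i^2}\le1$, with equality in the latter when $a_i^2\le\tau$. Theorem \ref{thm:eval} and $\|\bar y_i\|=1+O(\eta)$ now show that, for $i\in H$,
\begin{equation}\label{zi}
z_i=(b_i+\alpha_i)v+\psi_ie_i,\qquad|b_i-\min(a_i,\sqrt\tau)|\le C\eta,
\end{equation}
where $|\alpha_i|\le C\eta$ and $0\le\psi_i\le1+C\eta$. If $a_i^2\le\tau$, then also $|\psi_i-1|\le C\eta$.

Let $x$ be the indicator of $H\cup\{0\}$, and write $L=L(x)$ and $m=m(x)$. By (\ref{zi}) and the Cauchy--Schwarz inequality, $|L-(1+\Lambda_\tau)|\le C\delta\sqrt{1+\Lambda_\tau}$. Hence
\begin{equation}\label{Lclose}
L=(1+\Lambda_\tau)(1+O(\delta)),\qquad L-\kappa=D(1+O(\varepsilon))>0 .
\end{equation}
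Also $L\ge T-\kappa$, since every $b_i^2$ with $i\in[d]$ is at most $\tau$.

Put $u_i=z_i-b_iv$, so that $u_0=-v$ and $u_i=\psi_ie_i+\alpha_iv$ for $i\in H$. The matrix with these rows has operator norm at most
\[
(1+C\eta)\|M\|^{1/2}+\|v\|\Big(\sum_{i\in H}\alpha_i^2\Big)^{1/2}\le1+C\delta\le\sigma
\]
when $C_1$ is large. Consequently,
\[
\sigma^2I\succeq\sum_ix_iu_iu_i^\top=\sum_ix_iz_iz_i^\top-Lmm^\top+L(m-v)(m-v)^\top,
\]
so $x$ satisfies (\ref{expl}). In addition, $L(m-v)=\sum_ix_ib_iu_i$ has norm at most $\sigma\sqrt L$. Together with Proposition \ref{prop:det}, this gives
\begin{equation}\label{two}
\|\tilde v-m\|^2\le\sigma^2\Big(\frac1{L-\kappa}-\frac1L\Big),\qquad\|m-v\|^2\le\frac{\sigma^2}L .
\end{equation}

\emph{Part (i).} By (\ref{two}), $\|\tilde v-v\|^2\le2\|\tilde v-m\|^2+2\|m-v\|^2\le2\sigma^2/(L-\kappa)$. Now apply (\ref{Lclose}).

\emph{Part (ii).} Here $\Lambda_\tau=\Lambda$. We compare
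\[
L(m-v)=-v+\Big(\sum_{i\in H}b_i\alpha_i\Big)v+\sum_{i\in H}b_i\psi_ie_i
\quad\text{with}\quad
(1+\Lambda)(m^\circ-v)=-v+\sum_{i\in H}a_ie_i .
\]
The second vector has norm at most $C\sqrt{1+\Lambda}$. We have $|\sum_Hb_i\alpha_i|\le C\delta\sqrt L$ and $|b_i\psi_i-a_i|\le C\eta$, so the two vectors differ by at most $C\delta\sqrt{1+\Lambda}$. With (\ref{Lclose}), this yields
\[
\|m-m^\circ\|\le\frac{C\delta}{\sqrt{1+\Lambda}}\le\frac{C\varepsilon}{\sqrt D}.
\]
By (\ref{two}) and (\ref{Lclose}), $\|\tilde v-m\|^2\le(1+C\varepsilon)/D-1/(1+\Lambda)$. The triangle inequality proves (ii).

\emph{Expectations.} We have $\|\hat v\|\le3$, and $\|v\|$ and $\|m^\circ\|$ have bounded fourth moments. By the Cauchy--Schwarz inequality, the complement of $\mathcal E$ contributes at most $Cn^{-3/2}$ to either expected squared distance. This is at most $C\varepsilon/D$, because $D\le Cn$ and $\varepsilon\ge n^{-1/2}$.

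\emph{Part (iii).} Let $X=\sum_{i\in H}a_iY_i/c_i$ and $m^*=\E[v\mid(Y_i)_{i\in H}]$. Gaussian conditioning gives $m^*_j=X_j/(f_j+\Lambda)$, and $\E X_j^2=\Lambda(\Lambda+f_j)/n$. Since $m^\circ=X/(1+\Lambda)$,
\begin{equation}\label{bayes}
\E\|m^*-v\|^2=\frac1n\sum_j\frac{f_j}{f_j+\Lambda},\qquad
\E\|m^\circ-m^*\|^2=\frac1n\sum_j\frac{\Lambda(f_j-1)^2}{(1+\Lambda)^2(f_j+\Lambda)}\le\frac{s_f^2}{(1+\Lambda)^2}.
\end{equation}
Against a white-box adversary, $\hat v-m^\circ$ is a function of the honest outputs and of independent randomness. Conditioning on these,
\[
\E\|\hat v-v\|^2=\E\|\hat v-m^\circ\|^2+\E\|m^\circ-v\|^2+2\,\E\langle\hat v-m^\circ,\,m^\circ-m^*\rangle .
\]
By (ii) and (\ref{oracle}), the first two terms sum to at most $(1+C\varepsilon)/D$. By (\ref{bayes}) and $D\le1+\Lambda$, the third is at most
\[
\frac{Cs_f}{\sqrt D\,(1+\Lambda)}\le\frac{Cs_f}{D\sqrt{1+\Lambda}}. \tag*{\qed}
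\]

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Part (i).} Take $c_i=1$. Partition $[d]$ into sets $A$, $B$ and $B'$ with $|B|=|B'|=k$, and fix a bijection $i\mapsto i'$ from $B$ to $B'$. Give the $k$ largest precisions to $B$, copy them to $B'$, and give the remaining ones to $A$. Generate $v$ and $(Y_i)_{i\in A\cup B}$ from (\ref{model}). Put
\[
m_A=\E[v\mid(Y_i)_{i\in A}],\qquad v'=2m_A-v,\qquad Y_{i'}=2a_im_A-Y_i\quad(i\in B).
\]
This is a white-box attack with honest set $A\cup B$ and truth $v$.

The vector $v-m_A$ is centered Gaussian and independent of $(Y_i)_{i\in A}$. Hence $(v',(Y_i)_{i\in A})$ has the same law as $(v,(Y_i)_{i\in A})$. Moreover, $Y_{i'}=a_iv'-Fw_i$, and the vectors $w_i$ with $i\in B$ are independent of that pair. The same data therefore follow (\ref{model}) with honest set $A\cup B'$ and truth $v'$, under the white-box attack $Y_i=2a_im_A-Y_{i'}$.

For any estimator,
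\[
\|\hat v-v\|^2+\|\hat v-v'\|^2\ge\tfrac12\|v-v'\|^2=2\|v-m_A\|^2 .
\]
One of the two risks is thus at least $\E\|v-m_A\|^2$. Apply (\ref{bayes}) to the set $A$, whose total precision is $\Lambda_{-k}$. Its first formula gives the first claimed bound. The second bound follows from (\ref{oracle}), (\ref{bayes}) and the identity $\E\|m^*-v\|^2=\E\|m^\circ-v\|^2-\E\|m^\circ-m^*\|^2$.

\emph{Part (ii).} Generate all $d$ outputs as $Y_i=\sqrt\tau\,v_0+w_i$, with an auxiliary $v_0\sim N(0,I/n)$. For $S\subset[d]$, let
\[
m_S=\E[v_0\mid(Y_i)_{i\in S}]=\frac{\sqrt\tau}{1+|S|\tau}\sum_{i\in S}Y_i .
\]
Draw $H$ uniformly among the sets of size $h=d-k$, independently of the data. Given $H$, the vector $m_H-m_{[d]}$ is centered, isotropic, Gaussian and independent of $(Y_i)_{i\in H}$. Its expected squared norm is $(1+h\tau)^{-1}-(1+d\tau)^{-1}$. Define
\[
v=m_H+\theta(m_H-m_{[d]}),\qquad\theta=\sqrt{\frac{1+d\tau}{k\tau}}\ge\sqrt{\frac dk}.
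\]
Then $\E\|v-m_H\|^2=(1+h\tau)^{-1}$. Given $H$, the pair $(v,(Y_i)_{i\in H})$ therefore has the law (\ref{model}). An omniscient adversary can draw the other outputs from their conditional law given this pair.

The worst-case risk is at least the expected conditional variance of $v$ given the data, which comes from the randomness of $H$ alone. Let $\bar Y$ be the average of all outputs. By the variance formula for sampling without replacement, this expected variance equals
\[
\frac{(1+\theta)^2\tau}{(1+h\tau)^2}\cdot\frac{hk}{d(d-1)}\,\E\sum_{i=1}^d\|Y_i-\bar Y\|^2
=(1+\theta)^2\,\frac kd\cdot\frac\Lambda{(1+\Lambda)^2}.
\]
The claim follows from $\theta\ge\sqrt{d/k}$.

\emph{Part (iii).} Take $F=I$ and $c_i=(1+a_i^2)^{-1/2}$. Let $B$ and $B'$ be disjoint subsets of $\{3,\dots,d\}$ of size $k$. In the first configuration, $B'$ is adversarial, $(\rho_1,\rho_2)=(1/2,1/2)$, and $\rho_i=1/2$ on $B$. In the second, $B$ is adversarial, $(\rho_1,\rho_2)=(3/4,1/3)$, and $\rho_i=1/2$ on $B'$. All other models are honest and non-informative in both.

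The pair $(Y_1,Y_2)$ has the same law in both configurations, because $\rho_1\rho_2=1/4$. Given this pair, draw $(Y_i)_{i\in B}$ from its conditional law in the first configuration. Independently, draw $(Y_i)_{i\in B'}$ from its conditional law in the second. Let the remaining outputs be independent noise. The resulting distribution is a white-box attack on either configuration. \qed

\subsection{Proof of Theorem \ref{thm:main}}

In the class defining $\mathcal R$, we have $\Lambda_\tau=\Lambda\ge\Lambda_0$. The ratio $\sqrt{1+\Lambda}/(1+\Lambda-k\tau)$ decreases in $\Lambda$. By (\ref{regime}), both $\varepsilon$ and $s_f/\sqrt{1+\Lambda}$ therefore tend to zero uniformly over the class. Theorem \ref{thm:upper}(iii) gives $\mathcal R\le(1+o(1))/D_0$.

For the converse, give precision $\tau$ to $\lfloor\Lambda_0/\tau\rfloor\ge k+3$ honest models. Give any remainder of $\Lambda_0$ to one more honest model, and precision zero to the rest. This profile belongs to the class and has $\Lambda_{-k}=\Lambda_0-k\tau$. Theorem \ref{thm:lower}(i) gives $\mathcal R\ge(1-s_f^2/D_0)/D_0$. \qed

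\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allouah, Y., S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan (2023). Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. \emph{AISTATS}.

Anderson, T. W. and H. Rubin (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}.

Cambus, M. and D. Melnyk (2023). Improved solutions for multidimensional approximate agreement via centroid computation. arXiv preprint.

Chen, H., D. N. Sridharan, and D. Steurer (2025). Outlier-robust mean estimation near the breakdown point via sum-of-squares. \emph{SODA}.

Diakonikolas, I., G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart (2016). Robust estimators in high dimensions without the computational intractability. \emph{FOCS}.

Ding, J., T. d'Orsi, Y. Hua, and D. Steurer (2023). Reaching Kesten--Stigum threshold in the stochastic block model under node corruptions. arXiv:2305.10227.

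Dror, O., B. Nadler, E. Bilal, and Y. Kluger (2017). Unsupervised ensemble regression. arXiv:1703.02965.

Duan, R. (2025). U-aggregation: Unsupervised aggregation of multiple learning algorithms. arXiv:2501.18084.

Eldar, Y. C., A. Beck, and M. Teboulle (2008). A minimax Chebyshev estimator for bounded error estimation. \emph{IEEE Transactions on Signal Processing} 56.

Feige, U. and J. Kilian (2001). Heuristics for semirandom graph problems. \emph{Journal of Computer and System Sciences} 63.

Gr\"otschel, M., L. Lov\'asz, and A. Schrijver (1981). The ellipsoid method and its consequences in combinatorial optimization. \emph{Combinatorica} 1.

Ivkov, M. and T. Schramm (2026). Easy, robust approximate message passing for planted spike models. arXiv:2606.00500.

Jaffe, A., E. Fetaya, B. Nadler, T. Jiang, and Y. Kluger (2016). Unsupervised ensemble learning with dependent classifiers. \emph{AISTATS}.

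Kleindessner, M. and P. Awasthi (2018). Crowdsourcing with arbitrary adversaries. \emph{ICML}.

Kosut, O. and L. Tong (2009). The quadratic Gaussian CEO problem with Byzantine agents. \emph{IEEE International Symposium on Information Theory}.

Lambert, S. A. et al.\ (2021). The Polygenic Score Catalog as an open database for reproducibility and systematic evaluation. \emph{Nature Genetics} 53.

Lov\'asz, L. (1979). On the Shannon capacity of a graph. \emph{IEEE Transactions on Information Theory} 25.

Ma, Q. and A. Olshevsky (2020). Adversarial crowdsourcing through robust rank-one matrix completion. \emph{NeurIPS}.

Mishra, S., Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada (2017). Secure state estimation against sensor attacks in the presence of noise. \emph{IEEE Transactions on Control of Network Systems} 4.

Parisi, F., F. Strino, B. Nadler, and Y. Kluger (2014). Ranking and combining multiple predictors without labeled data. \emph{Proceedings of the National Academy of Sciences} 111.

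\endgroup
\end{document}
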